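# Dominated Actions Alone Make Game Solving Hard for Deterministic First-Order Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Dominated actions with large payoffs slow down counterfactual regret minimization (CFR). Discounting and initial regret reduction were designed to counter this, which raises the question of whether a solver can be made to pay only for the actions that survive elimination. We show that this is impossible for every deterministic solver that sees the game only through loss vectors. Consider zero-sum matrix games with payoffs in $[-M,M]$ that reduce to a *single profile* under iterated strict dominance by pure actions. On these games such a solver needs $\Omega((M/\varepsilon)^{2/3})$ queries to reach exploitability $\varepsilon$. Up to logarithmic factors, this is the number of queries that suffices for arbitrary games. Our hard games have size quasi-polynomial in $M/\varepsilon$ and take polynomially many rounds of elimination. Polynomial size suffices for every exponent below $2/3$. Determinism is essential: a randomized solver finds the exact equilibrium of any $n\times n$ game in this class with $O(\log^2 n)$ queries in expectation.

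## 1 Introduction

CFR (Zinkevich et al., 2007) and its successors (Tammelin, 2014; Farina et al., 2021) solve zero-sum games by repeatedly evaluating every action against the opponent's current strategy. One very bad action can distort these evaluations for a long time. Examples of this kind motivated discounted CFR (Brown & Sandholm, 2019) and its predictive version (Xu et al., 2024). They also motivated initial regret reduction (IRR; Anonymous, 2026), which rescales the first positive regret and cuts the iteration count on one such example from about $470{,}000$ to $5$.

These remedies suggest that the slowdown comes from the update rule. Strictly dominated actions play no part in equilibrium, so one might hope for a solver whose rate depends only on the game that remains after they are eliminated. The guarantees in these papers, however, still scale with the full payoff range. Known lower bounds for matrix games (Kornowski & Shamir, 2026) do not decide the matter, because they place no restriction on the reduced game.

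We show that no deterministic choice of initialization, rescaling, discounting, prediction or averaging can achieve this hope. Even when the reduced game has one action per player, the eliminated actions can create the full worst-case difficulty of matrix games.

We prove the following.

- Against any deterministic first-order solver making $T$ queries, some dominance-solvable game of size $\exp(O(\log^2 T))$ leaves exploitability $\Omega(M/T^{3/2})$ (Theorem 1). This matches, up to logarithmic factors, the upper bound of Karmarkar et al. (2026) for arbitrary games (Corollary 1).
- The bound needs both deep elimination and determinism. On games that reduce to one profile in $r$ rounds, exact deterministic solving takes exactly $r$ queries in the worst case (Theorem 2). With randomization, $O(\log^2 n)$ expected queries suffice at any depth (Theorem 3).

## 2 Preliminaries

A game is a matrix $A\in[-M,M]^{n\times n}$ of losses for the row player and gains for the column player. The *exploitability* of mixed strategies $(x,y)$ is

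$$e(x,y)=\tfrac12\Big(\max_j\,(A^\top x)[j]-\min_i\,(Ay)[i]\Big).$$

Within a subgame, row $i'$ *dominates* row $i$ with margin $m>0$ if $A[i,j]\ge A[i',j]+m$ for every remaining column $j$. For columns the inequality is reversed. A *round* deletes some dominated rows and columns. A game is *dominance-solvable* if a sequence of rounds leaves one row and one column. That pair is then the unique equilibrium. Dominance is always strict and by pure actions here, so our lower bounds also hold if weak or mixed dominance is allowed.

A *query* submits arbitrary vectors $x,y\in\mathbb R^n$ and receives $A^\top x$ and $Ay$ exactly. A *first-order solver* makes adaptive queries and then outputs a pair of mixed strategies. It knows $n$ and $M$, knows that the game is dominance-solvable, and has unlimited computation and memory. It has no other access to $A$.

On a matrix game, one iteration of any CFR variant cited above costs one query, or two with alternating updates. This includes IRR, whose scale factor is computed from a loss vector already observed.

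We write $\mathbf e_i$ for the standard basis of $\mathbb R^n$ and $\mathbf 1_I$ for the indicator vector of a set $I$.

## 3 The cost of dominated actions

We begin with two small constructions. The first shows how dominated actions conceal information. The second shows how much structure a dominance-solvable game can contain.

### 3.1 A dominated pair absorbs a query

Suppose the first query is $(x,y)$. After permuting and scaling, write $x=(1,x')$ and $y=(1,y')$ with $\|x'\|_\infty,\|y'\|_\infty\le1$. A zero query vector may be replaced by any nonzero one. For an $(n-1)\times(n-1)$ game $G$ and $a>0$, let

$$A(G)=\begin{pmatrix}0&a\mathbf 1^\top\\-a\mathbf 1&0\end{pmatrix}+\begin{pmatrix}-x'^\top\\ \mathrm{Id}\end{pmatrix}G\begin{pmatrix}-y'&\mathrm{Id}\end{pmatrix}.\tag{1}$$

The answer to the query does not depend on $G$. If the entries of $G$ have magnitude at most $a/(4n^2)$, those of the second term have magnitude at most $a/4$. The first row and column are then dominated, and deleting them leaves $G$.

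Repeating this step shrinks the payoffs geometrically. It therefore gives a strong bound for exact solving, but less than a logarithmic bound in $M/\varepsilon$.

### 3.2 Any game can be eliminated slowly

Let $B$ be any game with rows $\mathcal C$, columns $\mathcal Z$ and entries in $[-3,3]$. Fix an integer $S\ge1$ and put $\lambda_s=1-s/S$. The *ladder* over $B$ has rows $(c,s)$ and columns $(z,t)$, with *levels* $s,t\in\{0,\dots,S\}$, and entries

$$H[(c,s),(z,t)]=\lambda_{\max(s,t)}B(c,z)+g(t-s),\qquad g(k)=\frac{4\operatorname{sgn}(k)}{S}+\frac{k}{S^2}.\tag{2}$$

All rows of level $S$ coincide, so we keep only one, and likewise for columns. Level $0$ is a copy of $B$, and $|g(t-s)|\le5/S$.

Suppose all levels below $s<S$ have been deleted, and compare row $(c,s)$ with row $(c,s+1)$. Against a column of level $t>s$, the former loses more by $g(t-s)-g(t-s-1)\ge1/S^2$. Against a column of level $s$, it loses more by at least $-3/S+4/S$. Columns are symmetric. Hence **the ladder is dominance-solvable in $S$ rounds with margin $1/S^2$**, and its value is $0$.

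Thus any game sits at the bottom of a dominance-solvable one. The difficulty is to prevent the solver from recognizing the top.

## 4 The adversary

This section builds a game while answering the solver's queries. Each action has a *type*, which determines its large payoffs, and a *clock*, which contributes small payoffs and determines when the action is eliminated. After the last query, a few actions that the solver has barely examined are turned into a ladder.

We treat the output of a $T$-query solver as one more query. Fix an integer $b\ge4$ and set

$$q=T+1,\qquad Q=q+1,\qquad S=200\,bQ^4,\qquad K=\lceil\log_b S\rceil,\qquad \eta=10/S.$$

Let $\Pi_t$ and $\Pi'_t$ be the orthogonal projections onto the spans of the queries $x_1,\dots,x_t$ and $y_1,\dots,y_t$, respectively.

**Hiding a martingale.** A *process* is a random sequence of states $s_0,\dots,s_q$ with finitely many outcomes, in which each state determines the earlier ones. Each state has a feature vector $f(s)\in\mathbb R^d$ with $\|f(s)\|_1\le3$, and $\mathbb E[f(s_t)\mid s_{t-1}]=f(s_{t-1})$. A *trajectory* is a complete sequence of positive probability. Let $\pi$ be the smallest such probability.

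**Lemma 1 (Hiding).** *Fix a process, $\gamma\in(0,1)$ and $N\ge1$. For all $n$ above a polynomial in $q,d,N,1/\pi,1/\gamma$, there is a deterministic online procedure that gives every index $i\in[n]$ an initial state and, after seeing $x_t$, either advances the index one step or freezes it permanently. If $F_t\in\mathbb R^{n\times d}$ lists the features after step $t$, then:*

*(a) every row of $\Pi_t(F_t-F_{t-1})$ has $\ell_1$ norm at most $\gamma$;*

*(b) every trajectory is completed by at least $N$ indices $i$ with $\|\Pi_q\mathbf e_i\|_2\le\gamma$.*

Define the *corrected increments* and their sum by

$$\hat F^0=F_0,\qquad \hat F^t=(\mathrm{Id}-\Pi_t)(F_t-F_{t-1}),\qquad \hat F=\sum_{t=0}^q\hat F^t .$$

Then $x_s^\top\hat F^t=0$ for $s\le t$. Each row of $\sum_{r\le t}\hat F^r$ is within $q\gamma$ of the corresponding row of $F_t$ in $\ell_1$. For columns we use $y_t$ and $\Pi'_t$ instead.

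**Clocks.** In $\mathbb R^Q$, let $\delta_a$ be the point mass at $a$ and let $\rho_a$ be the uniform distribution on $\{a,\dots,Q\}$. A clock starts at $\rho_1$. At step $t$, a clock at $\rho_t$ moves to $\delta_t$ with probability $1/(Q-t+1)$ and otherwise to $\rho_{t+1}$. A clock at a point mass stays there. This is a martingale. We order its values as

$$\delta_1\prec\rho_1\prec\delta_2\prec\dots\prec\delta_q\prec\rho_q\prec\delta_Q=\rho_Q,$$

and write $\mathcal V$ for the set of values other than $\delta_Q$. Clocks interact through the skew-symmetric matrix

$$E[a,a']=\operatorname{sgn}(a'-a)+(Q-a)^2\,\mathbb 1\{a'=a+1\}-(Q-a')^2\,\mathbb 1\{a=a'+1\},$$

whose entries have magnitude at most $Q^2$. Put $u(\delta_Q)=1$, $u(\delta_q)=-1$, and $u=0$ on all other clock values.

**Lemma 2 (Clock payoffs).** *For clock values $\alpha,\beta$:*

*(a) if $\alpha\in\{\delta_1,\dots,\delta_t,\rho_1,\dots,\rho_{t+1}\}$, then $\alpha^\top E\delta_a=1$ for all $a\ge t+2$;*

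*(b) if $\alpha\preceq\beta$, then $\alpha^\top E\beta\ge0$;*

*(c) $\alpha^\top E\delta_Q+u(\alpha)=1$.*

**Types.** Let $\Gamma$ be the set of multiples of $1/S$ in $[-1,1]$. The column types are $\mathcal Z=[4q]\times\Gamma$. The set $\mathcal C\subset\mathbb R^Q$ of row types consists of the vectors

$$c=\kappa\Big(v_0+\sum_{k=1}^K b^{-k}\theta_kv_k\Big),\tag{3}$$

where $\kappa\in\Gamma\cap[1/b,1]$, $v_0\in\mathcal V\cup\{\delta_Q\}$, and $\theta_k\in\Gamma$, $v_k\in\mathcal V$ for $k\ge1$. Since $\sum_{k\ge1}b^{-k}\le1/3$, every row type satisfies

$$\|c\|_1\le\frac43,\qquad \sum_{a=1}^Q c[a]\ge\frac2{3b}.\tag{4}$$

The adversary will choose vectors $w_1,\dots,w_q\in[-1,1]^{4q}$. With the convention $c[0]=0$, they define

$$B(c,(h,\mu))=\mu\sum_{a=1}^q\big(c[a]-c[a-1]\big)\,w_a[h].\tag{5}$$

This expression is linear in $c\in\mathbb R^Q$ and has magnitude at most $2\sum_{a\le q}|c[a]|$. In particular, $|B|\le8/3$ on types.

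**Lemma 3 (Scaled types).** *For every $\lambda\in[0,1]$ there are maps $c\mapsto c^\lambda$ on $\mathcal C$ and $z\mapsto z^\lambda$ on $\mathcal Z$, equal to the identity when $\lambda=1$, such that $B(c^\lambda,z)$ and $B(c,z^\lambda)$ are both within $3/S$ of $\lambda B(c,z)$ for all $c,z$.*

**Why these types?** The ladder needs a scaled copy of every row. But a row known to have very small payoffs would be a nearly optimal strategy. Under (3), a row that looks small keeps a large reserve in $v_0$, which may still turn into large payoffs at a later step. When that happens, the resulting row needs scaled copies of its own. The weights $b^{-k}$ let us cut off this regress after $K$ terms.

**The two processes.** A column draws a uniformly random type at time $0$ and runs a clock, which is its feature.

A row draws the parameters $\kappa$ and $(\theta_k,v_k)_{k\ge1}$ of (3) and a deadline $\tau\in\{0,\dots,q\}$, all uniformly at time $0$. It runs two independent clocks $\alpha$ and $\alpha'$. If $v_k\in\{\delta_a,\rho_a\}$, it draws an independent fair sign $\sigma_k$ at step $a$. Its feature at time $t$ is $(c(t),\alpha(t))$, where

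$$c(t)=\kappa\Big(\alpha'(\min(t,\tau))+\sum_{k:\ \sigma_k\text{ drawn by step }t}b^{-k}\sigma_k\theta_kv_k\Big).$$

In both processes, the state records everything drawn so far and the features form a martingale. We always have $c(t)\in\mathcal C$. Every $c\in\mathcal C$ is the final type of a trajectory with $\alpha(q)=\delta_Q$: take all signs positive, with $\tau=a-1$ if $v_0=\rho_a$ and $\tau=q$ if $v_0$ is a point mass.

We apply Lemma 1 to both processes with

$$N=S(|\mathcal C|+|\mathcal Z|)+2,\qquad\gamma=\frac1{300\,qN^2S^2}.$$

Let $C_t,U_t,V_t\in\mathbb R^{n\times Q}$ list the row types, the row clocks $\alpha$, and the column clocks. Column $j$ has type $z_j=(h_j,\mu_j)$. We set $\delta_0=0$.

> **Algorithm 1.** Answering query $(x_t,y_t)$, for $t=1,\dots,q$.
>
> 1. Advance the rows and columns by Lemma 1.
> 2. Choose $w_t\in[-1,1]^{4q}$ with $\|w_t\|_2^2\ge2q$, orthogonal to $w_1,\dots,w_{t-1}$, such that the vector $\omega_t=(\mu_jw_t[h_j])_{j\le n}$ is orthogonal to $y_1,\dots,y_{t-1}$.
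> 3. Set $p_t=(\hat C^{t-1}+\hat C^t)(\delta_t-\delta_{t-1})$.
> 4. Answer according to $A_t=\sum_{a\le t}p_a\omega_a^\top+\eta\sum_{0\le r,s\le t}\hat U^rE(\hat V^s)^\top$.

**Planting the ladder.** Let $c_i$, $\alpha_i$ and $\beta_j$ be the final row types, row clocks and column clocks. Form the ladder (2) over the game $B$ of (5).

Assign to each ladder row $(c,s)$ a distinct index $i$ with $c_i=c^{\lambda_s}$, $\alpha_i=\delta_Q$ and $\|\Pi_q\mathbf e_i\|_2\le\gamma$. For the single top row, use any $c$. Assign the ladder columns in the same way. Lemma 1(b) provides enough indices. Call the chosen sets $I$ and $J$, and call all other actions *ordinary*. Note that $|I|,|J|<N$.

Let $\mathbf u=(u(\alpha_i))_i$ and $\mathbf u'=(u(\beta_j))_j$. Let $D[i,j]=H[i,j]-B(c_i,z_j)$ on $I\times J$, and let $D$ vanish elsewhere. The final game is

$$A=A_q+(\mathrm{Id}-\Pi_q)\big(\eta\,\mathbf u\mathbf 1_J^\top-\eta\,\mathbf 1_I\mathbf u'^\top+D\big)(\mathrm{Id}-\Pi'_q).\tag{6}$$

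## 5 Theoretical guarantees

Section 5.1 states the lower bound and shows that its exponent is optimal. Section 5.2 treats shallow elimination and randomized solvers. The proofs are in the appendix.

### 5.1 The lower bound

**Theorem 1.** *Let $M>0$, and let $T\ge0$ and $b\ge4$ be integers. There is a threshold*

$$n_0=\exp\!\Big(O\Big(\frac{\log^2(b(T+2))}{\log b}\Big)\Big)$$

*such that the following holds for every $n\ge n_0$. For every deterministic first-order solver making at most $T$ queries, there is a dominance-solvable game in $[-M,M]^{n\times n}$ on which its output $(\bar x,\bar y)$ satisfies*

$$e(\bar x,\bar y)>\frac{M}{20\,b\,(T+2)^{3/2}}.$$

*The game reduces to one profile in $O(b(T+2)^4)$ rounds, and every deletion has margin $\Omega(M/(b^2(T+2)^8))$.*

**Corollary 1 (Query complexity).** *Let $M/\varepsilon\ge2$. Suppose a deterministic first-order solver reaches exploitability at most $\varepsilon$ with $T$ queries on every dominance-solvable game in $[-M,M]^{n\times n}$. There is an absolute constant $C$ such that:*

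*(a) if $n\ge\exp(C\log^2(M/\varepsilon))$, then $T+2>(M/(80\varepsilon))^{2/3}$;*

*(b) if $\xi\in(0,1)$ and $n\ge(M/\varepsilon)^{C/\xi}$, then $T+2>\big((M/\varepsilon)^{1-\xi}/100\big)^{2/3}$.*

Karmarkar et al. (2026) give a deterministic solver that reaches exploitability $\varepsilon$ on *every* game in $[-M,M]^{n\times n}$ with $(M/\varepsilon)^{2/3}\operatorname{polylog}(nM/\varepsilon)$ queries. Part (a) is therefore tight up to polylogarithmic factors. At these sizes, knowing that all actions but one per player can be eliminated saves a deterministic solver at most such a factor in the worst case.

### 5.2 Shallow elimination and randomization

**Theorem 2 (Exact solving).** *Let $r\ge1$. On games that are dominance-solvable in $r$ rounds, a deterministic solver can find the equilibrium with $r$ queries. No deterministic solver does so with $r-1$ queries on all such games of size $(r+1)\times(r+1)$.*

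**Theorem 3 (Randomized solving).** *For $n\ge2$, a randomized first-order solver finds the exact equilibrium of every dominance-solvable $n\times n$ game with $O(\log^2n)$ queries in expectation.*

At the threshold size in Corollary 1(a), Theorem 3 uses $O(\log^4(M/\varepsilon))$ queries, while deterministic solvers need $\Omega((M/\varepsilon)^{2/3})$.

## 6 Related work

Our result connects the study of dominated actions in learning with the oracle complexity of matrix games.

**Dominated actions in learning.** Brown & Sandholm (2019), Xu et al. (2024) and Anonymous (2026) exhibit slowdowns of particular CFR variants and change the update in response. Wu et al. (2022) prove barriers to iterated elimination for families of no-regret algorithms in general-sum games. Theorem 1 concerns zero-sum games and covers all deterministic first-order solvers, including centralized ones.

**Oracle complexity.** Hadiji et al. (2023) show that exact solving of general matrix games takes linearly many queries. Theorem 2 shows that dominance-solvable games already force this. The work closest to Theorem 1 is the $\tilde\Omega(\varepsilon^{-2/3})$ bound of Kornowski & Shamir (2026) for unrestricted games. We follow their use of rank-one terms orthogonal to earlier queries, which descends from the resisting oracles of Nemirovski & Yudin (1983). Diakonikolas & Kornowski (2026) choose such vectors from sections of the cube, as we do in step 2 of Algorithm 1. Wu & Fang (2026) report the same exponent for randomized solvers on unrestricted games. By Theorem 3, that extension fails on our class.

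**Rounding, ladders and saddle points.** Lemma 1 rests on rounding a linear system to a solution with few fractional coordinates, as in Beck & Fiala (1981). The ladder is inspired by Abreu & Matsushima (1992), who divide an outcome into many small pieces so that small incentives drive iterated elimination. Theorem 3 adapts the random-pivot approach to strict saddle points of Dallant et al. (2024) to row and column queries; see also Maiti et al. (2023). The upper bound in Theorem 2 is ordinary best-response dynamics.

## 7 Conclusion

For deterministic first-order solvers, iteratively dominated actions can account for the whole worst-case cost of solving a matrix game, up to logarithmic factors. Better initialization can help a great deal on particular games, but it cannot yield a general rate in terms of the reduced game alone. Our hard games are large, are tailored to the solver, and have long elimination sequences. The exact tradeoff between accuracy and elimination depth remains open, as does attaining the exponent $2/3$ itself at polynomial size.

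## References

D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica*, 1992.

Anonymous. Faster game solving via initial regret reduction. Under review, 2026.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. *AAAI*, 2019.

J. Dallant, F. Haagensen, R. Jacob, L. Kozma, and S. Wild. An optimal randomized algorithm for finding the saddlepoint. *ESA*, 2024.

J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. *AAAI*, 2021.

H. Hadiji, S. Sachs, T. van Erven, and W. M. Koolen. Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games. arXiv:2304.12768, 2023.

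I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2026.

A. Maiti, R. Boczar, K. Jamieson, and L. J. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236, 2023.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

J. Wu, H. Xu, and F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. *COLT*, 2022.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

H. Xu, K. Li, B. Liu, H. Fu, Q. Fu, J. Xing, and J. Cheng. Minimizing weighted counterfactual regret with optimistic online mirror descent. *IJCAI*, 2024.

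M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## Appendix

Appendix A proves the lemmas of Section 4. Appendix B proves the results of Section 5.

## A Proofs of the lemmas

**Proof of Lemma 1.** Put $R=qd+\lceil1/\pi\rceil$ and $\gamma_0=\gamma/(6R)$. Call $i$ *heavy* at time $t$ if $\|\Pi_t\mathbf e_i\|_2>\gamma_0$. A heavy index stays heavy. Since $\sum_i\|\Pi_q\mathbf e_i\|_2^2\le q$, at most $\nu=q/\gamma_0^2$ indices ever become heavy.

Give each initial state $s$ at least $n\Pr(s)-1$ indices. At step $t$, freeze the heavy indices. For every other index $i$, currently in state $s(i)$, introduce variables $\zeta_{i,s}\ge0$ over the successors $s$ of $s(i)$, with $\sum_s\zeta_{i,s}=1$. Impose two families of equations:

- for each $r\le t$, $\ \sum_i x_r[i]\sum_s\zeta_{i,s}\big(f(s)-f(s(i))\big)=0$;
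- for each state $s$ at time $t$, the sum $\sum_i\zeta_{i,s}$ equals the transition probability to $s$ times the number of unfrozen indices at its predecessor.

There are at most $1/\pi$ states at time $t$, so these are at most $R$ scalar equations. The transition probabilities satisfy them by the martingale property.

Take a vertex of this nonempty polytope. Its number of positive coordinates exceeds the number of unfrozen indices by at most $R$. Hence at most $R$ indices are split between successors. Send each split index to an arbitrary successor, and every other unfrozen index to the successor that the vertex selects.

The matrix of fractional increments is annihilated by $\Pi_t$. The actual increment differs from it in at most $R$ rows, none heavy, and by at most $6$ in $\ell_1$ per row. For each such row $i$, every entry of $\Pi_t\mathbf e_i$ has magnitude at most $\gamma_0$. This proves (a), since $6R\gamma_0=\gamma$.

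If $m$ indices reach a state, then at least $p(m-\nu)-R$ reach a successor with transition probability $p$. By induction, at least $n\pi-1-q(\nu+R)$ indices complete each trajectory, and at most $\nu$ of them are heavy. Thus (b) holds once $n\ge(N+1+(q+1)(\nu+R))/\pi$. ∎

**Proof of Lemma 2.** Fix a column $a\ge2$ of $E$. Its entries in rows $1,\dots,a-2$ equal $1$. Its entries in rows $a-1,\dots,Q$ sum to

$$1+(Q-a+1)^2-(Q-a)-(Q-a)^2=Q-a+2,$$

which is the number of those rows. Therefore

$$\delta_k^\top E\delta_a=1\quad(k\le a-2),\qquad\rho_k^\top E\delta_a=1\quad(k\le a-1).\tag{7}$$

This gives (a).

For (b), the case $\alpha=\beta$ follows from skew-symmetry. If $\alpha=\delta_k\prec\beta$, then $\beta$ is supported on coordinates $a\ge k$, where row $k$ of $E$ is nonnegative. If $\alpha=\rho_k\prec\beta$, then $\beta$ is supported on coordinates $a\ge k+1$, and (7) gives $\alpha^\top E\beta=1$.

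Part (c) follows from (7) with $a=Q$, together with $E[q,Q]=2$ and $E[Q,Q]=0$. ∎

**Proof of Lemma 3.** All roundings are toward zero, to an element of $\Gamma$. For $z=(h,\mu)$, obtain $z^\lambda$ by replacing $\mu$ with the rounding of $\lambda\mu$. The error in $B$ is at most $8/(3S)$.

Write $c$ as in (3). If $\lambda\kappa\ge1/b$, replace $\kappa$ with the rounding of $\lambda\kappa$. This is still at least $1/b$, because $1/b\in\Gamma$. The resulting type is within $4/(3S)$ of $\lambda c$ in $\ell_1$.

If $\lambda\kappa<1/b$, put $\theta_0=1$ and write

$$\lambda c=\sum_{k=1}^{K+1}b^{-k}\,(b\lambda\kappa\theta_{k-1})\,v_{k-1}.$$

The coefficients in parentheses lie in $[-1,1]$. Round them, drop the last term, and add $\delta_Q$. If $v_0=\delta_Q$, also replace the first term by zero. The result has the form (3), with scale $1$ and leading vector $\delta_Q$. On the first $q$ coordinates, it differs from $\lambda c$ by at most $1/(3S)+b^{-K-1}\le4/(3S)$ in $\ell_1$.

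In both cases, (5) bounds the error in $B$ by $8/(3S)$. When $\lambda=1$, nothing changes. ∎

## B Omitted proofs

**Proof of Theorem 1.** By rescaling, take $M=3$. Pad the solver to exactly $T$ queries and let $(x_q,y_q)=(\bar x,\bar y)$. Run the adversary of Section 4.

*Step 1: the construction is well defined.* The row process has $S^{O(K)}$ equally likely initial states. Given the initial state, each trajectory has probability $Q^{-2}2^{-K}$. The column process has $|\mathcal Z|Q$ equally likely trajectories. So $1/\pi$, $N$ and $1/\gamma$ are all $S^{O(K)}$, and Lemma 1 applies for $n\ge n_0=S^{O(K)}$. This threshold has the stated order.

Step 2 of Algorithm 1 imposes fewer than $2q$ homogeneous equations on $w_t$. A vertex of the resulting section of $[-1,1]^{4q}$ has at least $2q$ coordinates equal to $\pm1$, so it is a valid choice.

*Step 2: the answers are those of $A$.* Each row of $C_0$ is constant. For $t\ge1$, each row of $C_t-C_{t-1}$ is zero on coordinates below $t$ and constant on coordinates above $t$. Left multiplication preserves these properties. Hence $\hat C^t(\delta_a-\delta_{a-1})=0$ unless $t\in\{a-1,a\}$, and so $p_a=\hat C(\delta_a-\delta_{a-1})$. Writing $\hat c_i$ for row $i$ of $\hat C$, the matrix $L=\sum_{a\le q}p_a\omega_a^\top$ therefore has entries

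$$L[i,j]=B(\hat c_i,z_j).\tag{8}$$

By its definition, $p_a$ is orthogonal to $x_1,\dots,x_{a-1}$. Also $\omega_a$ is orthogonal to $y_1,\dots,y_{a-1}$.

Now consider the clocks. For $s\ge1$, each row of $V_s-V_{s-1}$ sums to zero and is supported on coordinates at least $s$. Lemma 2(a) gives $U_rE(V_s-V_{s-1})^\top=0$ whenever $r\le s-2$. Using skew-symmetry for the opposite case, we obtain

$$\hat U^rE(\hat V^s)^\top=0\qquad\text{whenever }|r-s|\ge2.$$

Thus every nonzero clock term in $A_t-A_{t-1}$ has $r,s\ge t-1$. Such a term is annihilated on the left by $x_1,\dots,x_{t-1}$ and on the right by $y_1,\dots,y_{t-1}$.

It follows that $A_t$ and $A_{t-1}$ agree on all queries before step $t$. The last term of (6) vanishes on every query. So the solver, run on $A$, receives exactly the answers of Algorithm 1 and outputs $(\bar x,\bar y)$.

*Step 3: $A$ is close to an explicit game.* Define

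$$\tilde A=\big(B(c_i,z_j)+\eta\,\alpha_i^\top E\beta_j\big)_{i,j}+\eta\,\mathbf u\mathbf 1_J^\top-\eta\,\mathbf 1_I\mathbf u'^\top+D.$$

Ladder actions have clock $\delta_Q$. By Lemma 2(c) and skew-symmetry, the entries of $\tilde A$ are as follows.

| | ordinary column $j$ | ladder column $j$ |
|---|---|---|
| ordinary row $i$ | $B(c_i,z_j)+\eta\,\alpha_i^\top E\beta_j$ | $B(c_i,z_j)+\eta$ |
| ladder row $i$ | $B(c_i,z_j)-\eta$ | $H[i,j]$ |

We compare $A$ and $\tilde A$ entrywise. Corrected features are within $q\gamma$ of the true ones in $\ell_1$. By (8), the difference between $A_q$ and the first term of $\tilde A$ is therefore at most

$$2q\gamma+\eta Q^2(2q\gamma+q^2\gamma^2)\le5q\gamma .$$

The remaining terms of $\tilde A$ are a sum of at most $N^2$ multiples of the matrices $\mathbf u\mathbf e_j^\top$, $\mathbf e_i\mathbf u'^\top$ and $\mathbf e_i\mathbf e_j^\top$, with $i\in I$ and $j\in J$. The coefficients have magnitude at most $6$. The vector $\mathbf u$ is twice the last column of $U_q-U_{q-1}$, so Lemma 1(a) gives $\|\Pi_q\mathbf u\|_\infty\le2\gamma$. Also $\|\Pi_q\mathbf e_i\|_\infty\le\gamma$ for $i\in I$. The same bounds hold on the column side. The projections in (6) thus change each of these terms by at most $6(4\gamma+4\gamma^2)\le48\gamma$ per entry. Altogether,

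$$\max_{i,j}|A[i,j]-\tilde A[i,j]|\le5q\gamma+48N^2\gamma\le\frac1{4S^2}.\tag{9}$$

Since $|B|\le8/3$ and $5/S\le\eta Q^2\le1/320$, all entries of $A$ lie in $[-3,3]$.

*Step 4: $A$ is dominance-solvable.* Work first in $\tilde A$. Go through the clock values in increasing order. For each value, use one round to delete all ordinary rows and columns with that clock.

To justify this, take an ordinary row with type $c$ and the current clock value $\alpha$. Compare it with the ladder row $(c,0)$, whose type is $c^1=c$.

- A remaining ordinary column has some type $z$ and a clock $\beta\succeq\alpha$. By Lemma 2(b), the ordinary row loses at least $B(c,z)$ against it. The ladder row loses $B(c,z)-\eta$.
- Against the ladder column $(z,t)$, the ordinary row loses $B(c,z^{\lambda_t})+\eta\ge\lambda_tB(c,z)+7/S$, by Lemma 3. The ladder row loses at most $\lambda_tB(c,z)+5/S$.

So the ordinary row is dominated with margin $2/S$.

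Likewise, take an ordinary column with type $z$ and the current clock value, and compare it with the ladder column $(z,0)$. Against a remaining ordinary row of type $c$, the ordinary column gains at most $B(c,z)$ and the ladder column gains $B(c,z)+\eta$. Against the ladder row $(c,s)$, the ordinary column gains at most $\lambda_sB(c,z)-7/S$ and the ladder column gains at least $\lambda_sB(c,z)-5/S$.

After $2q+1$ rounds only the ladder remains. By Section 3.2, it reduces in $S$ further rounds, with margin $1/S^2$, to a profile with payoff $0$. By (9), the same deletions are valid in $A$ with margin $1/(2S^2)$, and the value $v$ of $A$ satisfies $|v|\le1/(4S^2)$.

*Step 5: the output is exploitable.* Let $\bar c=\hat C^\top\bar x$. Since $\bar x=x_q$ annihilates $\hat C^q$ and is a probability vector, $\bar c$ is within $q\gamma$ of $C_{q-1}^\top\bar x$ in $\ell_1$.

By (4), the coordinates of $C_{q-1}^\top\bar x$ sum to at least $2/(3b)$. Its coordinates $q$ and $Q$ are equal, by the description of the increments in Step 2. So for some $a\le q$,

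$$\bar c[a]\ge\frac2{3bQ}-q\gamma\ge\frac3{5bQ}.$$

Since $\bar c[0]=0$, the Cauchy–Schwarz inequality gives

$$\sum_{a=1}^q\big(\bar c[a]-\bar c[a-1]\big)^2\ge\frac9{25\,b^2Q^3}.$$

The vectors $w_a\in\mathbb R^{4q}$ are orthogonal and have squared norm at least $2q$. Hence some coordinate $h$ of $\sum_a(\bar c[a]-\bar c[a-1])w_a$ has magnitude at least $3/(5\sqrt2\,bQ^{3/2})$. Let $\mu\in\{-1,1\}$ be its sign. By Lemma 1(b) and $|J|<N$, there is an ordinary column $j$ of type $(h,\mu)$. By (8),

$$(L^\top\bar x)[j]=B(\bar c,(h,\mu))>\frac{0.42}{bQ^{3/2}}.$$

On this column, the table and (9) give $|A[i,j]-L[i,j]|\le\eta Q^2+2q\gamma+1/(4S^2)$ for every $i$. Adding $|v|$ keeps the total below $11Q^2/S=0.055/(bQ^2)$. Finally, $\min_i(A\bar y)[i]\le v$, so

$$e(\bar x,\bar y)\ge\tfrac12\big((A^\top\bar x)[j]-v\big)>\frac{0.18}{bQ^{3/2}}>\frac{M}{20\,bQ^{3/2}}.\qquad∎$$

**Proof of Corollary 1.** In each part, suppose the inequality fails, so that $T+2\le M/\varepsilon$. For (a), take $b=4$. For (b), take $b=\lceil4(M/\varepsilon)^\xi\rceil\le5(M/\varepsilon)^\xi$. For a large enough $C$, the assumed size is at least $n_0$. Theorem 1 then gives a game with exploitability greater than $\varepsilon$, a contradiction. ∎

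**Proof of Theorem 2.** A best response to a strategy supported on the survivors of round $t-1$ cannot be deleted in rounds $1,\dots,t$, because its dominator would be a strictly better response. Start from any profile, and use each query to replace both strategies by pure best responses. After $r$ queries, both survive all $r$ rounds.

For the lower bound, we prove the following claim by induction on $n\ge2$. For every deterministic rule making $n-2$ queries and every $M>0$, there are two games in $[-M,M]^{n\times n}$ that are dominance-solvable in $n-1$ rounds, give the same answers, and have different equilibria.

For $n=2$, take two games in which both players have dominant actions, in different positions. For $n>2$, apply (1) to the first query with $a=M/2$. Its answer is independent of $G$, and each later query to $A(G)$ can be answered with one query to $G$. This defines a deterministic rule making $n-3$ queries to $G$. Apply the induction hypothesis to that rule with payoff bound $M/(8n^2)$. The two resulting games $A(G)$ prove the claim. Now take $n=r+1$. ∎

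**Proof of Theorem 3.** Let $(i^*,j^*)$ be the equilibrium and $v$ its value. Every column $j\ne j^*$ is dominated in a subgame containing $i^*$. Following dominators strictly increases the entry in row $i^*$ and ends at $j^*$, so $A[i^*,j]<v$. Similarly, $A[i,j^*]>v$ for $i\ne i^*$.

Maintain a set $R$ of rows containing $i^*$, initially all rows. In each phase, sample $k=\lceil\log_2(2n)\rceil$ rows of $R$ independently and uniformly, and query them. Choose a column $j$ whose smallest sampled entry is as large as possible, and call that entry $m$. Column $j^*$ shows that $m\ge v$.

Query column $j$, and then a row minimizing it. If this pair is a saddle point, output it. Otherwise $j\ne j^*$, so $A[i^*,j]<v\le m$. We may therefore remove from $R$ every row $i$ with $A[i,j]\ge m$.

For a fixed column, the probability that all sampled entries exceed its median over $R$ is at most $2^{-k}$. By a union bound over the columns, each phase either stops or removes at least half of $R$ with probability at least $1/2$. Since $R$ never becomes empty, there are at most $\log_2n+1$ such phases. The expected number of queries is at most $2(\log_2n+1)(k+2)=O(\log^2n)$. ∎
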